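\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{On the Near Optimality of Kolmogorov-Smirnov Statistics for Conditional Moment Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that Kolmogorov-Smirnov (KS) tests form a complete class, up to a logarithmic factor, among all monotone tests of conditional moment inequalities. Given any monotone test, there is one class of nonnegative instruments whose KS test detects every alternative that the given test detects, once the violations are multiplied by $C\log^2n$. The result holds in finite samples, covers normal errors and quantile restrictions, and places no conditions on smoothness or on the set where the inequalities bind. It yields a local power comparison at each data generating process, and a formula for the best rate over an arbitrary class of them. Cram\'er-von Mises statistics do not have this property: for every choice of instruments and weights, they lose a power of $n$.
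\end{abstract}

\section{Introduction}

This paper asks which test statistic should be used for inference on a parameter $\theta$ that satisfies
\begin{align*}
\bar m(\theta,X_i)\equiv E(m(W_i,\theta)|X_i)\ge 0,\qquad i=1,\ldots,n.
\end{align*}
Let $\Theta_0$ be the set of such parameters. A confidence region collects the values of $\theta$ that a test fails to reject. Its accuracy is measured by the power of the test at points $\theta_0+t_na$ that approach a boundary point $\theta_0$ of $\Theta_0$ from outside.

\citet{A18} uses this criterion to compare two kinds of statistic. Both form sample moments with nonnegative instruments. A Kolmogorov-Smirnov (KS) statistic takes the most negative of them, while a Cram\'er-von Mises (CvM) statistic integrates their negative parts. He finds that KS tests have the faster rate when the instruments are kernels and $\bar m(\theta_0,\cdot)$ vanishes like a power at finitely many points.

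That comparison leaves the general question open. Statistics can also count violations, use order statistics, or detect a small excess dispersion spread over many moments. The inequalities can bind on a curve, a surface or an irregular set. One might expect each geometry to call for its own form of statistic.

I show that this is not so for \emph{monotone} tests, meaning tests that do not become more likely to reject when the values $m(W_i,\theta)$ increase. There are three results.

First, every monotone test is nearly dominated by a KS test (Theorem \ref{main_thm}). Whenever the given test has nontrivial power, some instrument in a fixed class has a population moment beyond the KS critical value, provided that the violations are multiplied by $C\log^2n$. The instruments depend on the test, but not on the alternative. Consequently, wherever the given test has local power at rate $t_n$, the KS test has local power at rate $t_n\log^2n$ (Theorem \ref{local_thm}).

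Second, the best rate that monotone tests can attain over an arbitrary class of conditional means is given, up to the same factor, by a tradeoff between the bias of the instruments and their Gaussian width (Theorem \ref{formula_thm}). As an application, I find this rate when the inequality binds on an unknown smooth manifold (Theorem \ref{manifold_thm}).

Third, CvM statistics cannot take the place of KS statistics in these results. No choice of instruments, weights or integrating measure improves on the polynomially slower rate of the best kernel CvM test (Theorem \ref{cvm_thm}).

For an example, take interval regression, where a latent outcome is known to lie below $W_i^H$ and $m(W_i,\theta)=W_i^H-(1,X_i')\theta$. Monotonicity says that reporting wider intervals never shrinks the confidence region. Within this class of procedures, the researcher needs only to choose instruments, and can always use a KS region, which is convex. Monotonicity is a real restriction, since it excludes moment selection. Section \ref{limits_sec} shows that it cannot be dropped, and that some logarithmic factor is needed.

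Sections \ref{def_sec} and \ref{lit_sec} define the statistics and review earlier work. Section \ref{intuition_sec} explains the argument, Section \ref{assump_sec} gives the assumptions, Section \ref{results_sec} states the main results, and Section \ref{conclusion_sec} lists open questions. Appendix \ref{minimax_sec} treats minimax rates. Appendices \ref{aux_sec} and \ref{proof_sec} contain the remaining proofs.

\subsection{Definition of Test Statistics}\label{def_sec}

I condition on $X_1,\ldots,X_n$ throughout. For a given $\theta$, let $Y\in\R^n$ have entries $m(W_i,\theta)$ and let $\mu=EY$. (Vector valued moment functions are stacked, and $n$ is then the length of the stack.) The null hypothesis is $\mu\ge0$. A test is a Borel function $\phi:\R^n\to[0,1]$, and the same function is applied at each $\theta$.

Inequalities, absolute values and the parts $x_+=\max(x,0)$ and $x_-=\max(-x,0)$ are taken elementwise. The norm $\|\cdot\|$ is Euclidean, $\one$ is the vector of ones, $Z$ is a standard normal vector, $\Phi$ and $\varphi$ are the normal distribution and density functions, and $\ell=\log(en)$.

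An instrument is a vector $g\in\R^n_+$, whose entries are the values of a nonnegative function at the $X_i$'s. Any weighting is absorbed into its scale. For a class $\G$ of instruments, a measure $\nu$ on instruments and $p\in[1,\infty)$, define
\begin{align*}
T_{\G}(Y)=\sup_{g\in\G}\,(g'Y)_-,\qquad
T_{p,\nu}(Y)=\left[\int (g'Y)_-^p\,d\nu(g)\right]^{1/p}.
\end{align*}
These are the KS and CvM statistics. The KS critical value is governed by the Gaussian width
\begin{align*}
w(\G)=E\sup_{g\in\G}|g'Z|.
\end{align*}

By duality, a CvM statistic can be rewritten as a supremum over a larger class. This does not give the results below. They cover tests whose acceptance regions are not convex, and they assert that the power can be obtained from the \emph{population} moment of a single nonrandom instrument.

\subsection{Related Literature}\label{lit_sec}

Instrument based statistics are studied by \citet{AS13}, and kernel CvM statistics by \citet{LSW13}. \citet{A14a}, \citet{AC16} and \citet{C18} obtain optimal rates for variance weighted KS statistics over smoothness classes. \citet{A14b} shows that the maximum is the minimax choice among $L_p$ statistics for independent normal inequalities, and is approximately minimax among all tests when there are many of them. These results concern particular classes of alternatives. \citet{A18} remarks, after his Assumption 3.4, that other integrating measures should not overturn his ranking. Theorem \ref{cvm_thm} proves this in the normal model, for arbitrary instruments as well.

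For a simple null, tests with convex acceptance regions form a complete class \citep{B55,E70}. This does not relate power to the population moments of instruments. \citet{GJN15} show that linear statistics are nearly optimal between two convex hypotheses. For a union of $N$ convex sets, their method loses a factor $\sqrt{\log N}$. For rich classes of alternatives $\log N$ is a power of $n$, whereas the loss in Theorem \ref{main_thm} does not depend on the class. \citet{ABDL10} study the detection of general classes of one-signed signals through maximum and averaging tests. Theorem \ref{noslack_thm} determines the threshold in that problem, up to $\log^2n$, for every class.

The proof borrows three ideas. Splitting a distribution into concentrated pieces at a controlled cost in entropy goes back to \citet{Au18}; see also \citet{El20}. The link between convex envelopes and strong data processing inequalities, used in Lemma \ref{decomp_lemma}, is from \citet{AGKN13}. Shrinking a residual over logarithmically many rounds resembles the proof of the fractional expectation threshold theorem of \citet{FKNP21}. Theorem \ref{main_thm} is similar in spirit to that theorem and to the problems of \citet{T10}, but I know of no earlier result that implies it.

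\section{Intuition for the Results}\label{intuition_sec}

Suppose that $Y=\mu+Z$, and that a randomly chosen half of the entries of $\mu$ equal $t$ while the others equal $-t$. The CvM statistic $\sum_i(Y_i)_-^2$ has mean $n(1+t^2)/2$, so it has power once $t$ is large relative to $n^{-1/4}$. For any fixed class $\G$, the population moments $g'\mu$ are only of order $t\,w(\G)$, far below the critical value. Here the CvM test gains its power from dispersion.

This advantage depends on an exact balance between violation and slack. If the violations are doubled and the slack is left alone, the sample mean has power once $t$ is large relative to $n^{-1/2}$. Moving $\theta$ away from $\Theta_0$ has this effect when the direction tightens all of the nearly binding inequalities. This suggests comparing the power of a given test at $\mu$ with that of a KS test at
\begin{align*}
\mu_+-L\mu_-
\end{align*}
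for a moderate factor $L$. The main theorem says that $L=C\log^2n$ always suffices.

To see why, suppose that no class of instruments works. By duality, there is then a subgaussian random vector $U$ such that the test has power at $U_+-U_-/L$. Subgaussianity only says that $U$ is hidden from linear statistics, and it may be quite visible to other statistics, as in the example. The task is to show that the extra slack hides it from all \emph{monotone} statistics.

This is done by revealing a limited amount of information $S$ about $U$. It can be chosen so that, given $S$, every smooth nonnegative function of the signal is almost constant in relative terms. Up to sign, the partial derivatives of the power function of a monotone test are such functions. The signal can therefore be replaced by its conditional mean, at the cost of a small part of the slack. Because $U$ is subgaussian and $S$ carries little information, this conditional mean is at most about half as long as the signal. After $\log n$ rounds nothing is left, so the test had no power to begin with.

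\section{Assumptions}\label{assump_sec}

\subsection{Assumptions on Tests}

\begin{assumption}\label{mono_assump}
The test is monotone: $\phi(y)\ge\phi(\tilde y)$ whenever $y\le\tilde y$.
\end{assumption}

This holds for KS and CvM tests whose weights and critical values depend only on the $X_i$'s. It also holds for tests based on counts or order statistics of negative sample moments, such as higher criticism, and it is preserved by unions and intersections of rejection regions.

Monotonicity also follows from a robustness requirement. Suppose that a test with an open rejection region keeps its level when $Y$ is increased by amounts that may depend on the whole sample, as when intervals are widened to protect confidentiality. The points lying below the rejection region then define a monotone test with the same level and at least as much power.

\subsection{Conditions on Data Generating Process}

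Let $\mathcal P_n$ be the set of distributions that $Y$ may have, as $\theta$ and the data generating process (dgp) vary.

\begin{assumption}\label{error_assump}
There are a constant $\kappa\ge1$, a distribution $P_0\in\mathcal P_n$ with mean zero, and a nondecreasing map $G:\R^n\to\R^n$, possibly random but independent of $Z$, such that $G(Z)\sim P_0$ and, for each $P\in\mathcal P_n$ with mean $\mu$,
\begin{itemize}
\item[i.)] $E_P\phi(Y)\le E\phi(G(Z+\mu_+/\kappa-\kappa\mu_-))$ for every monotone $\phi$;
\item[ii.)] $E_P\sup_{g\in\G}|g'(Y-\mu)|\le\kappa\,w(\G)$ for every $\G$.
\end{itemize}
\end{assumption}

The next condition is needed only to translate the finite sample result into one on local power.

\begin{assumption}\label{direction_assump}
$\bar m(\theta_0,x)\ge0$ for all $x$, and there are positive $\varepsilon,c_1,c_2$ such that, for all $x$ and all $t\in[0,\varepsilon]$,
\begin{itemize}
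\item[i.)] $|\bar m(\theta_0+ta,x)-\bar m(\theta_0,x)|\le c_2t$;
\item[ii.)] $\bar m(\theta_0+ta,x)\le\bar m(\theta_0,x)-c_1t$ if $\bar m(\theta_0,x)\le\varepsilon$.
\end{itemize}
\end{assumption}

\subsection{Discussion and Primitive Conditions}

Assumption \ref{error_assump} holds with $\kappa=1$ when $Y=\mu+Z$, which I call the \emph{standard normal model}. More generally, let $Y\sim N(\mu,\Sigma)$ for a fixed $\Sigma$ with eigenvalues in $[\kappa^{-2},\kappa^2]$. Take $G(z)=z/\kappa+\xi$ with $\xi\sim N(0,\Sigma-\kappa^{-2}I)$. Then $Y$ is distributed as $G(Z+\kappa\mu)$, which gives (i). Part (ii) follows from Jensen's inequality, since $\kappa Z$ is distributed as $Y-\mu$ plus independent noise.

The assumption also holds for quantile restrictions, such as those in the Monte Carlo study of \citet{A18}. Let $Y_i=\tau-I(W_i^H\le(1,X_i')\theta)$ be independent, and suppose that the probabilities $\tau-\mu_i$ are bounded away from one. With $G_i(z)=\tau-I(z_i\le\Phi^{-1}(\tau))$, the vector $Y$ is distributed as $G(Z+v)$, where $v_i=\Phi^{-1}(\tau)-\Phi^{-1}(\tau-\mu_i)$. The mean value theorem gives $v\ge\mu_+/\kappa-\kappa\mu_-$ for a suitable $\kappa$. Part (ii) holds for $\kappa\ge\sqrt{2\pi}$ by symmetrization and the contraction principle. No restriction on the distribution of $W_i^H$ is involved beyond the bound on these probabilities.

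Assumption \ref{direction_assump} says that the direction $a$ tightens the nearly binding inequalities. It always holds for intersection bounds, where $m(W_i,\theta)=W_i-\theta$. In interval regression with bounded regressors it holds with $a=\theta_0-\theta^\circ$, for any $\theta^\circ$ at which the inequalities are uniformly slack. It fails for moment equalities. Nothing is assumed about how $\bar m$ depends on $x$.

\section{Local Power Results}\label{results_sec}

\subsection{KS Statistics}

\begin{theorem}\label{main_thm}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{mono_assump} and \ref{error_assump} hold, let $\delta\in(0,1]$, and set $L=C\kappa^2(\ell^2+1/\delta)$. Then there is a class $\G\subseteq\R^n_+$ with $w(\G)\le1$ such that, for every $P\in\mathcal P_n$ with $E_P\phi\ge E_{P_0}\phi+\delta$, the mean $\mu$ of $P$ satisfies
\begin{align}\label{main_eq}
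g'(\mu_+-L\mu_-)\le-1\quad\text{for some }g\in\G.
\end{align}
The test that rejects when $T_\G(Y)>\kappa/\alpha$ has level $\alpha$ over all null distributions in $\mathcal P_n$. For each such $\mu$ and each $b>\kappa/\alpha$, its power is at least $1-\kappa/(b-\kappa/\alpha)$ at every distribution in $\mathcal P_n$ whose mean is at most $b(\mu_+-L\mu_-)$.
\end{theorem}

One class $\G$ serves all alternatives at once. The level of the KS test relies only on part (ii) of Assumption \ref{error_assump}, which holds for all independent errors with a common bound. The competing test, in contrast, is allowed to exploit knowledge of $P_0$. The KS critical value is conservative, and any smaller valid one can be used.

\begin{theorem}\label{local_thm}
Let Assumption \ref{error_assump} hold for each $n$ with the same $\kappa$, and let $\phi_n$ be any sequence of monotone level $\alpha$ tests. There is a sequence of level $\alpha$ KS tests such that the following holds for every dgp, $\theta_0$ and $a$ satisfying Assumption \ref{direction_assump}. If the power of $\phi_n$ at $\theta_0+t_na$ has limit inferior greater than $\alpha$, for some positive $t_n\to0$, then the power of the KS tests at $\theta_0+s_na$ converges to one whenever
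\begin{align*}
s_n\to0\quad\text{and}\quad s_n/(t_n\log^2n)\to\infty.
\end{align*}
\end{theorem}

This is a comparison at each dgp, and so is stronger than a minimax comparison. If $\phi_n$ adapts to unknown smoothness, irrelevant covariates or the shape of the contact set, the KS tests inherit that adaptivity.

\subsection{CvM Statistics}

A CvM statistic can do well at a single dgp by placing all of its weight at the contact point. The next result therefore averages over the location of that point. Its condition on the conditional mean is implied by Assumption 3.5 of \citet{A18} with one contact point, with constants taken uniform in the location.

\begin{theorem}\label{cvm_thm}
Consider the standard normal model with the $X_i$'s on a regular grid in $[0,1]^d$. Fix $p\in[1,\infty)$, $\alpha<1/2$ and $c,\gamma>0$. Let $\nu_n$ be any measures on $\R^n_+$ with $0<\int\|g\|^p\,d\nu_n<\infty$, and let $c_n$ be the $1-\alpha$ quantile of $T_{p,\nu_n}(Z)$. For $x_0\in[0,1]^d$, let the mean $\mu(x_0)$ satisfy $\mu_i(x_0)\ge c\|X_i-x_0\|^\gamma-t_n$, where
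\begin{align*}
0\le t_n=o\big(n^{-\gamma/(2\gamma+d+2d/p)}\big).
\end{align*}
Then $\limsup_n\int P\big(T_{p,\nu_n}(\mu(x_0)+Z)>c_n\big)\,dx_0\le\alpha$.
\end{theorem}

This is the rate that \citet[Theorem 4.5]{A18} obtains for the kernel CvM test with the best bandwidth. Variance weighted KS tests attain $(n/\log n)^{-\gamma/(2\gamma+d)}$ when the conditional mean is of order $\|x-x_0\|^\gamma$ \citep{A14a}. Thus Theorem \ref{local_thm} is false with CvM tests in place of KS tests.

\subsection{Limits of the Comparison}\label{limits_sec}

\begin{theorem}\label{limits_thm}
Consider the standard normal model with $\delta=1/2$. For some $c>0$ and all large $n$, no class with $w(\G)\le1$ satisfies (\ref{main_eq}) at all of the detected alternatives, in each of the following cases:
\begin{itemize}
\item[i.)] $L\le c\sqrt{\log n}$, and $\phi$ is a suitable monotone test;
\item[ii.)] $L\le c\sqrt n$, and $\phi$ is a suitable valid test that is not monotone.
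\end{itemize}
\end{theorem}

The test in part (ii) selects moments using an independent first sample. For procedures of that kind, Theorem \ref{main_thm} still applies to the second stage, conditionally on the first.

\section{Conclusion}\label{conclusion_sec}

Among monotone tests of conditional moment inequalities, the choice of statistic reduces to a choice of instruments for a KS statistic, at a cost of at most $\log^2n$ in the rate. CvM statistics incur a polynomial cost however they are constructed. Two questions remain. The best factor in (\ref{main_eq}) lies between $\sqrt{\log n}$ and $\log^2n$, and I have not determined it. Also, the instruments in Theorem \ref{main_thm} come from a separation argument, which does not provide a fast way to compute them.

\appendix

\section{Minimax Rates}\label{minimax_sec}

This appendix uses the standard normal model. Fix $0<\alpha<\beta<1$.

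\subsection{A Formula for Arbitrary Classes}

Let $m(W_i,\theta)=W_i-\theta$, and let $f\ge0$ be the mean of $Y$ at the endpoint $\theta_0$ of $\Theta_0$. At $\theta_0+t$ the mean is $f-t\one$. For any nonempty $\F\subseteq\R^n_+$, let $t^*(\F)$ be the infimum of the $t>0$ for which some monotone level $\alpha$ test has power at least $\beta$ at $f-t\one$ for all $f\in\F$. Define
\begin{align*}
r(\F)=\inf_{\G}\Big\{\sup_{f\in\F}\inf_{g\in\G}g'f+w(\G)\Big\},
\end{align*}
where $\G$ ranges over classes of instruments with $g'\one=1$. The first term is a bias and the second is a stochastic error.

\begin{theorem}\label{formula_thm}
There is a constant $C$, depending only on $\alpha$ and $\beta$, such that, for every $n$ and $\F$,
\begin{align*}
r(\F)/(C\ell^2)\le t^*(\F)\le C\,r(\F).
\end{align*}
The upper bound is attained by a KS test.
\end{theorem}
\begin{proof}
Given $\G$, reject when $T_\G(Y)>w(\G)/\alpha$. By Markov's inequality the level is at most $\alpha$, and the power is at least $\beta$ once $t$ exceeds the bias plus $w(\G)[1/\alpha+1/(1-\beta)]$.

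Conversely, suppose that a monotone test succeeds at $t$, and apply Theorem \ref{main_thm} with $\delta=\beta-\alpha$. For $\mu=f-t\one$ with $f\ge0$ and $L\ge1$, checking each coordinate gives
\begin{align}\label{shift_eq}
f-Lt\one\le\mu_+-L\mu_-.
\end{align}
So each $f\in\F$ has an instrument $g_f\in\G$ with $g_f'f+1\le Lt\,g_f'\one$. In particular $1/(g_f'\one)\le Lt$. The class $\{g_f/(g_f'\one)\}$ therefore has bias and width at most $Lt$, and $r(\F)\le2Lt$.
\end{proof}

\subsection{Contact Sets of Positive Dimension}

Let the $X_i$'s form a regular grid in $[0,1]^d$. Write $x=(x^{(1)},x^{(2)})\in\R^k\times\R^{d-k}$ with $1\le k<d$. For $s\ge1$, let $\mathcal H$ be the set of maps $\zeta:[0,1]^k\to[1/4,3/4]^{d-k}$ whose coordinates have H\"older norm of order $s$ at most one. Let $\F$ consist of the vectors
\begin{align*}
f_i=\|X_i^{(2)}-\zeta(X_i^{(1)})\|^\gamma,\qquad\zeta\in\mathcal H.
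\end{align*}

\begin{theorem}\label{manifold_thm}
Let $D=2\gamma+d-k+k/s$ and suppose that $D>d$. For a constant $C$ not depending on $n$, and all large $n$,
\begin{align*}
n^{-\gamma/D}/(C\ell^2)\le t^*(\F)\le Cn^{-\gamma/D}.
\end{align*}
\end{theorem}

For $s>1$ this is polynomially faster than the rate at an isolated contact point. The instruments are indicators of tubes, as in the scan statistics of \citet{ACD11}. The condition $D>d$ makes the tubes wider than the grid spacing.

\begin{proof}
Let $h=n^{-1/D}$. The class $\mathcal H$ has an $h$-net in the supremum norm with log cardinality $O(h^{-k/s})$ \citep[Theorem 2.7.1]{VW96}. For each $\zeta$ in the net, let $g$ be uniform on the points with $\|X_i^{(2)}-\zeta(X_i^{(1)})\|\le h$. There are of order $nh^{d-k}$ such points. The bias is at most $(2h)^\gamma$, and the width is $O([h^{-k/s}/(nh^{d-k})]^{1/2})=O(h^\gamma)$. Theorem \ref{formula_thm} gives the upper bound.

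For the lower bound, let $h=\epsilon n^{-1/D}$. Take a smooth $\chi:\R^k\to[0,1]$ that equals one on $[0,1]^k$ and vanishes outside $[-1,2]^k$. Set all coordinates of $\zeta$ to $1/2$ except the first, which is
\begin{align*}
\frac12+2h\sum_{j\in\mathbb Z^k}\xi_j\,\chi\big(x^{(1)}/(Ah^{1/s})-j\big),
\end{align*}
with $\xi_j$ independent and uniform on $[-1,1]$. For a large constant $A$ and large $n$, we have $\zeta\in\mathcal H$.

Let $I_i$ indicate that $f_i\le h^\gamma$. Conditioning on all but one suitable $\xi_j$ shows that $EI_i\le1/2$. Hence $U=h^\gamma(EI-I)$ satisfies $U\le f-(h^\gamma/2)\one$, as well as $\|U\|\le\sqrt n$.

Changing $\xi_j$ affects $I_i$ only for $i$ in a nonrandom set $R_j$ of size $O(nh^{k/s+d-k})$, and each $i$ lies in at most $4^k$ of these sets. It therefore changes $\lambda'U$ by at most $h^\gamma(|R_j|\sum_{i\in R_j}\lambda_i^2)^{1/2}$. The bounded differences inequality gives
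\begin{align*}
\log Ee^{\lambda'U}\le\frac18\sum_jh^{2\gamma}|R_j|\sum_{i\in R_j}\lambda_i^2=O(\epsilon^D)\|\lambda\|^2\le\|\lambda\|^2/2
\end{align*}
for small $\epsilon$. Take $L=C_0\ell^2$ from Lemma \ref{key_lemma} and $t=h^\gamma/(2L)$. By (\ref{shift_eq}), $\mu=f-t\one$ satisfies $U\le\mu_+-L\mu_-$, which is equivalent to $U_+-U_-/L\le\mu$. By that lemma, the average power of any monotone level $\alpha$ test is at most $\alpha+4/L$. This is less than $\beta$ for large $n$, and monotonicity gives the same bound for smaller $t$.
\end{proof}

\subsection{Alternatives Without Slack}

When no inequality is slack, KS tests are nearly minimax among all tests.

\begin{theorem}\label{noslack_thm}
Let $\mathcal A$ be any set of vectors $\mu\le0$. Suppose that some test, monotone or not, has $E\phi(\mu+Z)\ge E\phi(Z)+\delta$ on $\mathcal A$. Then, with $L$ as in Theorem \ref{main_thm}, there is a class $\G$ with $w(\G)\le1$ and $T_\G(L\mu)\ge1$ for all $\mu\in\mathcal A$.
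\end{theorem}
\begin{proof}
For a finitely supported prior on $\mathcal A$, the likelihood ratio against $\mu=0$ is nonincreasing. The test that rejects when it exceeds one is therefore monotone. This test maximizes average power minus size, so that difference is at least $\delta$. The monotone tests form a bounded, closed, convex subset of $L_2(N(0,I))$, which is weakly compact, and power at each $\mu$ is a continuous linear functional on this space. By the minimax theorem, fact (d) below, a single monotone test attains the difference $\delta$ throughout $\mathcal A$. Apply Theorem \ref{main_thm} to it.
\end{proof}

\section{Auxiliary Results}\label{aux_sec}

Write $D(\cdot\|\cdot)$ for Kullback-Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. I use four standard facts; see \citet{BLM13} for the first two.
\begin{itemize}
\item[(a)] $\log\int e^h\,dQ=\sup_R\{\int h\,dR-D(R\|Q)\}$, where $R$ ranges over probability measures.
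\item[(b)] If $h$ is 1-Lipschitz, then $\log Ee^{\lambda(h(Z)-Eh(Z))}\le\lambda^2/2$.
\item[(c)] If $\psi$ takes values in $[0,1]$ and is not almost everywhere $0$ or almost everywhere $1$, then $x\mapsto\Phi^{-1}(E\psi(x+\rho Z))$ is $(1/\rho)$-Lipschitz. This is the Neyman-Pearson lemma for two normal means.
\item[(d)] Let a function on the product of two convex sets be affine in each argument. If one set is compact and the function is continuous in that argument, then the infimum and supremum can be interchanged \citep{F53}.
\end{itemize}
In this section $\phi$ is a monotone test and $\Pi(x)=E\phi(x+Z)$. The function $\Pi$ is smooth and nonincreasing, and it is $(2\pi)^{-1/2}$-Lipschitz by (c).

The first lemma splits any distribution into pieces that are concentrated once a little noise is added.

\begin{lemma}\label{decomp_lemma}
Let $V$ be a finitely supported random vector, let $\sigma>0$, and put $\tilde V=V+\sigma Z$. There is a finitely valued $S$, with $(V,S)$ independent of $Z$, such that $I(V;S)\le E\|V\|^2/\sigma^2$ and, conditionally on each value of $S$,
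\begin{align}\label{conc_eq}
P\big(|h(\tilde V)-Eh(\tilde V)|>r\big)\le2e^{-r^2/(4\sigma^2)}\quad\text{for all 1-Lipschitz $h$ and all $r>0$.}
\end{align}
\end{lemma}
\begin{proof}
Let $Q$ be the law of $V$. For a distribution $R$ on its support, let $\tilde R=R*N(0,\sigma^2I)$ and
\begin{align*}
J(R)=D(R\|Q)-2D(\tilde R\|\tilde Q).
\end{align*}
The density ratios are uniformly bounded, so $J$ is continuous and the convex hull of its graph is compact. Hence some finite mixture representation $Q=\sum_sp_sQ_s$, with all $p_s>0$, minimizes $\sum_sp_sJ(Q_s)$. Let $S=s$ with probability $p_s$, and let $V\sim Q_s$ given $S=s$. The trivial representation has value zero, so
\begin{align*}
I(V;S)\le2I(\tilde V;S)\le2I(\tilde V;V)\le2E\,D\big(N(V,\sigma^2I)\,\|\,N(0,\sigma^2I)\big)=E\|V\|^2/\sigma^2.
\end{align*}

Fix $s$ and $R\ll Q_s$. For small $\epsilon$, write $Q_s=\epsilon R+(1-\epsilon)R_\epsilon$. Then
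\begin{align*}
\epsilon D(R\|Q)+(1-\epsilon)D(R_\epsilon\|Q)-D(Q_s\|Q)=\epsilon D(R\|Q_s)+(1-\epsilon)D(R_\epsilon\|Q_s),
\end{align*}
and the same identity holds after convolution. Splitting $Q_s$ cannot lower the objective, and $D(R_\epsilon\|Q_s)=O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
\begin{align}\label{sdpi_eq}
D(R\|Q_s)\ge2D(\tilde R\|\tilde Q_s).
\end{align}

Now condition on $S=s$, center $h$ so that $Eh(\tilde V)=0$, and let $\Lambda(\lambda)=\log Ee^{\lambda h(\tilde V)}$. Apply (b) given $V$, then (a), then (\ref{sdpi_eq}) and (a) again:
\begin{align*}
\Lambda(\lambda)\le\frac{\sigma^2\lambda^2}2+\sup_{R\ll Q_s}\Big\{\lambda\int h\,d\tilde R-D(R\|Q_s)\Big\}\le\frac{\sigma^2\lambda^2}2+2\Lambda(\lambda/2).
\end{align*}
Since $2^k\Lambda(2^{-k}\lambda)\to\lambda\Lambda'(0)=0$, iteration gives $\Lambda(\lambda)\le\sigma^2\lambda^2$. Chernoff's bound yields (\ref{conc_eq}).
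\end{proof}

The second lemma replaces a concentrated signal by slightly less than its mean.

\begin{lemma}\label{mean_lemma}
Let $\eta\in(0,1]$, $b\ge1$ and $\sigma=\eta/(50b^2)$. If $\max_j|V_j|\le M$ and (\ref{conc_eq}) holds, then
\begin{align*}
E\Pi(V)\le\Pi(EV-\eta E|V|)+9nMe^{-b^2/2}.
\end{align*}
\end{lemma}
\begin{proof}
Put $v=EV-\eta E|V|$. Then
\begin{align}\label{path_eq}
E\Pi(V)-\Pi(v)=\int_0^1\sum_{j=1}^nE\big[(V_j-v_j)\,\partial_j\Pi(v+t(V-v))\big]\,dt.
\end{align}
Fix $j$ and $t$, and let $\psi(x)=-\partial_jE\phi(x+Z/\sqrt2)$. This function is continuous, bounded by $\pi^{-1/2}$, and nonnegative because $\phi$ is monotone. Also $-\partial_j\Pi(x)=E\psi(x+Z/\sqrt2)$. If $\psi\equiv0$ the $j$th term vanishes, so suppose otherwise. Let $\rho^2=1/2-t^2\sigma^2\ge1/4$ and
\begin{align*}
H(y)=E\psi(v+t(y-v)+\rho Z).
\end{align*}
Then $E[H(\tilde V)|V]=-\partial_j\Pi(v+t(V-v))$. By (c), $H=\Phi\circ h$ with $h$ 2-Lipschitz. Let $z=Eh(\tilde V)$ and $r=\eta/(16b)$. By (\ref{conc_eq}),
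\begin{align*}
P(|h(\tilde V)-z|>r)\le2e^{-r^2/(16\sigma^2)}\le2e^{-b^2/2}.
\end{align*}

For $|x-z|\le r$, we have
\begin{align*}
|\Phi(x)-\Phi(z)|\le(\eta/3)\Phi(z)+e^{-b^2/2}.
\end{align*}
Indeed, if $z\le-b-1$, both values are at most $e^{-b^2/2}$. Otherwise, the derivative of $\log\Phi$ is at most $b+3\le4b$ between $x$ and $z$, and $e^{4br}-1\le\eta/3$.

Let $A=V_j-v_j$. Then $EA=\eta E|V_j|$, $E|A|\le3E|V_j|$ and $|A|\le3M$. The last two displays give
\begin{align*}
E[AH(\tilde V)]\ge\Phi(z)EA-(\eta/3)\Phi(z)E|A|-9Me^{-b^2/2}\ge-9Me^{-b^2/2}.
\end{align*}
The $j$th term in (\ref{path_eq}) equals $-E[AH(\tilde V)]$, which proves the lemma.
\end{proof}

Iterating these two lemmas gives the main inequality of the paper.

\begin{lemma}\label{key_lemma}
There is an absolute constant $C_0$ such that the following holds. If $\|U\|\le\sqrt n$ and $Ee^{\lambda'U}\le4e^{\|\lambda\|^2/2}$ for all $\lambda\in\R^n$, then, for every $L\ge C_0\ell^2$,
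\begin{align*}
E\Pi(U_+-U_-/L)\le\Pi(0)+4/L.
\end{align*}
\end{lemma}
\begin{proof}
Replacing $U$ by its conditional mean on a fine finite partition preserves the hypotheses. Since $\Pi$ is continuous, we may assume that $U$ has finite support. Set
\begin{align*}
N=\lceil\ell\rceil,\quad\eta=\frac1{4N},\quad b^2=2\log(18n^{3/2}N),\quad\sigma=\frac{\eta}{50b^2},\quad\tau=\frac2L.
\end{align*}
As $1/\sigma=O(\ell^2)$, we can choose $C_0\ge3$ so that $\tau\le\sigma/6$.

Let $U_0=\tau U$. For $k=0,\ldots,N$, let $a_k=1/2-2k\eta$, so that $a_N=0$, and put
\begin{align*}
V_k=U_k+a_k|U_k|.
\end{align*}
This is a one-to-one function of $U_k$, and $|V_k|\le2|U_k|$. For $k<N$, let $S_k$ be given by Lemma \ref{decomp_lemma} applied to $V_k$, and define $U_{k+1}=E[U_k|S_k]$. Each $U_k$ has finite support. By Jensen's inequality,
\begin{align}\label{subg_eq}
\|U_k\|\le\tau\sqrt n,\qquad Ee^{\lambda'U_k}\le4e^{\tau^2\|\lambda\|^2/2}.
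\end{align}

\emph{Each round loses little power.} We have
\begin{align*}
E[V_k|S_k]-\eta E\big[|V_k|\,\big|S_k\big]\ge U_{k+1}+(a_k-2\eta)E\big[|U_k|\,\big|S_k\big]\ge V_{k+1}.
\end{align*}
Apply Lemma \ref{mean_lemma} conditionally on $S_k$, with $M=2\tau\sqrt n$. Since $\Pi$ is nonincreasing,
\begin{align}\label{round_eq}
E\Pi(V_k)\le E\Pi(V_{k+1})+\tau/N.
\end{align}

\emph{Each round shrinks the signal.} Let $u_s=E[U_k|S_k=s]$, and let $D_s$ be the divergence of the conditional law of $U_k$ from its unconditional law. By (a) and (\ref{subg_eq}), $\lambda'u_s\le D_s+\log4+\tau^2\|\lambda\|^2/2$. Taking $\lambda=u_s/\tau^2$ gives $\|u_s\|^2\le2\tau^2(D_s+\log4)$. The average of $D_s$ is $I(V_k;S_k)\le4E\|U_k\|^2/\sigma^2$. Hence
\begin{align*}
E\|U_{k+1}\|^2\le\tfrac14E\|U_k\|^2+3\tau^2.
\end{align*}
It follows that $E\|U_N\|^2\le\tau^2(4^{-N}n+4)\le5\tau^2$.

Since $V_N=U_N$, the Lipschitz bound gives $E\Pi(V_N)\le\Pi(0)+\tau$. Finally, $U_+-U_-/L\ge(3U_+-U_-)/L=V_0$. Summing (\ref{round_eq}) gives $E\Pi(U_+-U_-/L)\le\Pi(0)+2\tau$.
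\end{proof}

\section{Proofs}\label{proof_sec}

\begin{proof}[Proof of Theorem \ref{main_thm}]
Consider first the standard normal model. Let $L_0=\max\{C_0\ell^2,5/\delta\}$ and define the compact set
\begin{align*}
\mathcal U=\{u:\|u\|\le\sqrt n,\ \Pi(u_+-u_-/L_0)\ge\Pi(0)+\delta\}.
\end{align*}
By Lemma \ref{key_lemma}, each distribution on $\mathcal U$ has some $\lambda$ with $Ee^{\lambda'U}>4e^{\|\lambda\|^2/2}$, and hence with $E\cosh(\lambda'U)e^{-\|\lambda\|^2/2}>2$. The distributions on $\mathcal U$ form a weakly compact set. The supremum over $\lambda$ is lower semicontinuous on it, so its minimum is attained and exceeds $2$. By (d), some finite convex combination $\Psi$ of the functions $u\mapsto\cosh(\lambda'u)e^{-\|\lambda\|^2/2}$ satisfies $\Psi>2$ on $\mathcal U$. (If $\mathcal U$ is empty, take $\Psi=1$.) The function $\Psi$ is convex and even, with $\Psi(0)\le1$ and $E\Psi(Z)=1$.

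The set
\begin{align*}
K=\{u:\|u\|\le\sqrt n,\ \Psi(u)\le2\}
\end{align*}
is compact, convex and symmetric, has $0$ in its interior, and is disjoint from $\mathcal U$. Define
\begin{align*}
\G=\{g\ge0:\ g'u\le1/3\text{ for all }u\in K\}.
\end{align*}
For any $z$, convexity of $\Psi$ shows that $z/\max\{1,\Psi(z),\|z\|/\sqrt n\}$ lies in $K$. Therefore
\begin{align*}
w(\G)\le\tfrac13E\big[1+\Psi(Z)+\|Z\|/\sqrt n\big]\le1.
\end{align*}

Suppose that $\Pi(\mu)\ge\Pi(0)+\delta$, and let $B=\{u:u\le\mu_+-L_0\mu_-\}$. Every $u\in B$ satisfies $u_+-u_-/L_0\le\mu$. As $\Pi$ is nonincreasing, a point of $B\cap K$ would belong to $\mathcal U$. So $B$ and $K$ are disjoint, and there is a $g\ne0$ with
\begin{align*}
\sup_{u\in B}g'u<\min_{u\in K}g'u=-\max_{u\in K}g'u.
\end{align*}
The left side is finite only if $g\ge0$. Scale $g$ so that the maximum equals $1/3$. Then $g\in\G$ and, for $L\ge3L_0$,
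\begin{align*}
g'(\mu_+-L\mu_-)\le3g'(\mu_+-L_0\mu_-)\le-1.
\end{align*}

In general, apply this argument to the monotone test $z\mapsto E\phi(G(z))$. Its power function satisfies $\Pi(0)=E_{P_0}\phi$ and $\Pi(\mu_+/\kappa-\kappa\mu_-)\ge E_P\phi$. Thus $g'(\mu_+/\kappa-3L_0\kappa\mu_-)\le-1$ for some $g\in\G$. Multiplying by $\kappa$ gives (\ref{main_eq}) for all $L\ge3\kappa^2L_0$.

For the last claims, the variable $\Delta=\sup_{g\in\G}|g'(Y-EY)|$ has mean at most $\kappa$. Under the null, $T_\G(Y)\le\Delta$. If $EY\le b(\mu_+-L\mu_-)$, then $T_\G(Y)\ge b-\Delta$. Both claims follow from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local_thm}]
Apply Theorem \ref{main_thm} to $\phi_n$ with $\delta=\ell^{-2}$, so that $L=O(\log^2n)$. Let $f$, $\mu$ and $\tilde\mu$ be the means at $\theta_0$, $\theta_0+t_na$ and $\theta_0+s_na$. For large $n$, (\ref{main_eq}) holds for $\mu$. Put $A_n=c_1s_n/(c_2t_n)-1$, so that $A_n/L\to\infty$.

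If $f_i\le\varepsilon$, then $(\mu_i)_-\le c_2t_n$ and
\begin{align*}
\tilde\mu_i\le f_i-c_1s_n\le(\mu_i)_++c_2t_n-c_1s_n\le(\mu_i)_+-A_n(\mu_i)_-.
\end{align*}
If $f_i>\varepsilon$, then $\mu_i>0$ and $\tilde\mu_i\le2\mu_i$ for large $n$, uniformly in $i$. Hence, for large $n$,
\begin{align*}
\tilde\mu\le2\mu_+-A_n\mu_-\le(A_n/L)(\mu_+-L\mu_-).
\end{align*}
The power bound in Theorem \ref{main_thm}, with $b=A_n/L$, converges to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cvm_thm}]
Write $T$ for the statistic and $t=t_n$. By homogeneity, we may take $\nu=\nu_n$ to be a probability measure on instruments with $\|g\|=1$, so that $g'\one\ge1$. By monotonicity, we may take $\mu_i=c\|X_i-x_0\|^\gamma-t$. Let $x_0$ be uniform and independent of $Z$.

\emph{The critical value is bounded below.} For $x>0$ we have $E\nu\{g:|g'Z|\le x\}\le x$. With probability at least $1-2x$, it follows that
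\begin{align*}
T(Z)^p+T(-Z)^p=\int|g'Z|^p\,d\nu>x^p/2.
\end{align*}
By symmetry, $P(T(Z)>x/4)\ge1/2-x$. Taking $x<1/2-\alpha$ gives $c_n\ge c_*\equiv x/4$.

\emph{Few instruments are close to binding.} For $b\ge0$, let $B=\{i:c\|X_i-x_0\|^\gamma\le2(b+t)\}$. If $\sum_{i\in B}g_i\le g'\one/2$, then $g'\mu\ge b\,g'\one\ge b$. Each $i$ lies in $B$ with probability $O((b+t)^{d/\gamma})$. By Markov's inequality, uniformly in $g$,
\begin{align}\label{few_eq}
P(g'\mu<b)=O((b+t)^{d/\gamma}).
\end{align}
Also $(g'\mu)_-\le\|\mu_-\|=O(t(nt^{d/\gamma}+1)^{1/2})$. Taking $b=0$ and using the condition on $t$,
\begin{align*}
ET(\mu)^p=O\big(t^{d/\gamma+p}(nt^{d/\gamma}+1)^{p/2}\big)\to0.
\end{align*}

\emph{Slack lowers the statistic.} Let $\xi_g=(g'Z)_-$. Minkowski's inequality gives $T(\mu+Z)\le T_1+T(\mu)$, where
\begin{align*}
T_1^p=\int\big(\xi_g-(g'\mu)_+\big)_+^p\,d\nu.
\end{align*}
For $b\in(0,1)$, let $\mathcal E=\{g:g'\mu\ge b,\ \xi_g\le1/b\}$. The integrand is at most $(1-b^2)\xi_g^p$ on $\mathcal E$ and at most $\xi_g^p$ elsewhere, so
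\begin{align*}
T_1^p\le(1-b^2)T(Z)^p+b^2\int_{\mathcal E^c}\xi_g^p\,d\nu.
\end{align*}
Fix $\epsilon>0$. By (\ref{few_eq}), independence and Markov's inequality, we can choose $b$ so that, for large $n$, the last integral is at most $c_*^p/2$ with probability at least $1-\epsilon$. If in addition $T(Z)\le c_n$, then $T_1\le(1-b^2/2)^{1/p}c_n$. Since $c_n\ge c_*$ and $T(\mu)\to0$ in probability, the rejection probability is at most $\alpha+\epsilon+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limits_thm}]
Let $z\ge0$, $q=1-\Phi(z)$ and $I_i=I(Z_i>z)$. The variable $U_i=E(Z_i|I_i)$ equals $\varphi(z)/q$ if $I_i=1$ and $-\varphi(z)/(1-q)$ otherwise. By Jensen's inequality, $E\sup_{g\in\G}|g'U|\le w(\G)\le1$.

Let $\mu_i=n$ if $I_i=1$ and $\mu_i=-t$ otherwise. If $Lt\le\varphi(z)/2$ and $\varphi(z)/q\le n$, then $\mu_+-L\mu_-\ge U/2$. In that case (\ref{main_eq}) requires $\sup_g|g'U|\ge2$, which has probability at most $1/2$. It therefore suffices to give a test that detects a set of these $\mu$ whose probability tends to one.

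For (i), take $q=n^{-1/4}$ and $t=4q$. Since $\varphi(z)\ge zq$, the argument applies when $L\le z/8$, and $z$ is of order $\sqrt{\log n}$. The statistic $\sum_i(Y_i)_-$ has variance at most $n$, and mean $n\varphi(0)$ at $\mu=0$. When $\sum_iI_i\le2nq$ and $n$ is large, its mean is at least
\begin{align*}
n(1-2q)(\varphi(0)+t/2)\ge n\varphi(0)+nq.
\end{align*}
The test that rejects above $n\varphi(0)+nq/2$ is monotone, and both of its error probabilities tend to zero.

For (ii), take $z=0$ and $t=A/\sqrt n$. Draw an independent standard normal vector $\tilde Z$, so that $Y+\tilde Z$ and $Y-\tilde Z$ are independent. Let $J=\{i:Y_i+\tilde Z_i\le n/2\}$, and reject when $\sum_{i\in J}(Y_i-\tilde Z_i)<-2\sqrt{2|J|}$. This test has level $\Phi(-2)$ over $\mu\ge0$. With probability tending to one, $J$ is the set of violated inequalities. When there are at least $n/3$ of them and $A$ is a large constant, the power exceeds $3/4$ for large $n$. The argument applies when $L\le\varphi(0)\sqrt n/(2A)$.
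\end{proof}

\end{document}
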